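\documentclass[a4paper,10pt]{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amsfonts}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{example}{Example}[section]

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{Minimum Separations of Symmetric Set Functions\\ Need Exponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We prove that, for a monotone and consistent symmetric set function $d$ on an $n$-element set $V$,
minimizing $d(S,V\setminus S)$ over the sets $S$ which separate two given elements requires
$2^{\Omega(n)}$ oracle calls. This holds for randomized algorithms and for functions with only six
values, although $O(n^3)$ calls suffice to minimize over all nontrivial sets. More generally, for
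every family of separating sets, quasi-polynomially many calls suffice only if the family itself has
quasi-polynomial size. For functions given by circuits, there is no polynomial algorithm unless
$\mathrm{NP}=\mathrm{RP}$.

\bigskip

\parindent0pt
{\em Keywords:} symmetric set function, minimum $s$-$t$-cut, good pair, oracle complexity, lower bound
\end{abstract}

\section{Introduction}

Consider a finite set $V$ with $n$ elements and a real number $d(S,T)=d(T,S)$ for any two disjoint
sets $S,T\subseteq V$. Following Rizzi \cite{Riz00}, this {\em symmetric set function} is
{\em monotone} if enlarging an argument never decreases its value, and {\em consistent} if
$$ d(S,R)\geq d(T,R) \quad\Longrightarrow\quad d(S,R\cup T)\geq d(T,R\cup S) $$
for pairwise disjoint $R,S,T$. The {\em value} of a set $S$ is $d(S,V\setminus S)$. A
{\em minimum bipartition} is a set $\emptyset\neq S\neq V$ of smallest value.

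\begin{example}\label{exp:submod}
Every submodular function $f$ with $f(\emptyset)=0$ gives the monotone and consistent function
$f(S)+f(T)-f(S\cup T)$. This covers the cuts of graphs and hypergraphs, and mutual information.
\cite{Que98,Riz00}
\end{example}

\begin{example}\label{exp:dist}
In a finite metric space, the largest distance between a point of $S$ and a point of $T$ is monotone
and consistent. Here the value of $S$ need not be a submodular function of $S$. \cite{Riz00,GS13}
\end{example}

We study what Brinkmeier \cite{Bri06} calls the local version of the problem. Given two elements $s$
and $t$, it asks for
$$ \lambda_{(V,d)}(s,t)=\min\left\{ d(S,V\setminus S)\mid s\in S,\ t\notin S\right\}. $$
The sets admitted here {\em separate} $s$ and $t$. The pair $(s,t)$ is {\em good} if
$\lambda_{(V,d)}(s,t)$ equals the value of $\{t\}$.

Nagamochi and Ibaraki \cite{NI92} found minimum cuts of graphs by a greedy ordering of the vertices,
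which ends in a good pair. Queyranne \cite{Que98} carried this over to symmetric submodular functions.
Rizzi \cite{Riz00} showed that monotonicity and consistency are enough to find a minimum bipartition
with $O(n^3)$ calls of an oracle for $d$. In the same generality, Brinkmeier \cite{Bri06} extracts
from one order several pairs with $\lambda_{(V,d)}(u,v)\geq\tau$ for a threshold $\tau$, and Goemans
and Soto \cite{GS13} minimize over any family closed under taking subsets. In all these algorithms
the pairs are chosen by the order. They cannot be prescribed.

In the two examples a prescribed pair is tractable as well. In example \ref{exp:dist} a maximum
spanning tree gives the answer, and in example \ref{exp:submod} one minimizes a submodular function
\cite{GLS88}. The latter remains polynomial under many further constraints, such as parity
\cite{GR95}. Local problems even lead to faster global algorithms. The reductions of Chekuri and
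Quanrud \cite{CQ21} and of Mukhopadhyay and Nanongkai \cite{MN21}, combined with the algorithm of Ene
and Nguyen \cite{EN26}, minimize a symmetric submodular function with $\tilde O(n^2)$ calls, using
randomization. It is natural to ask whether this theory extends to Rizzi's functions, as the ordering
algorithms did. We know of no earlier polynomial algorithm or superpolynomial lower bound for their
local problem.

We show that it does not extend. Deciding whether $\lambda_{(V,d)}(s,t)\geq5$ takes $2^{\Omega(n)}$
calls, even if all values lie in $\{0,\dots,5\}$. Without a restriction on the values, computing
$\lambda_{(V,d)}(s,t)$ takes $\Omega(1.57^n)$ calls. We also locate the border between the global and
the local problem: one can minimize over the sets which split a given set $K$ with polynomially many
calls if and only if $|V\setminus K|=O(\log n)$. Finally, no additional structure of the feasible
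sets helps much. For {\em every} family $\cF$ of sets separating $s$ and $t$, at least
$\frac13|\cF|^{1/\log_2 n}$ calls are needed.

Our proofs hide a random set in a function which agrees with a fixed function on almost every call.
This method is standard, see \cite{FMV11,SF11}. The closest result we know is the exponential lower
bound of Ishii and Makino \cite{IM14} for posimodular functions, which are not symmetric in general.
The difficulty particular to our setting is that the oracle also answers on pairs which do not cover
$V$. By consistency, lowering the value of a single set forces exponentially many strict inequalities
among such pairs, and all of them have to be hidden too.

The paper has three steps. We first introduce {\em attachments}, which describe $d$ in the presence of
only one of $s$ and $t$. Next we glue two attachments together and determine when the value of one
separating set may be lowered. The lower bounds then follow from three choices of attachments.

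\section{Attachments}

Unless stated otherwise, $V=N\cup\{s,t\}$ with two {\em terminals} $s,t\notin N$. We write $S+v$ for
$S\cup\{v\}$.

An {\em attachment} on $N$ assigns a positive integer $p(R,S)$ to all disjoint $R,S\subseteq N$ with
$R\neq\emptyset$, such that for pairwise disjoint $R,S,T\subseteq N$:
\begin{itemize}
\item[(A1)] $p(R,S)\leq p(R,S\cup T)$, if $R\neq\emptyset$.
\item[(A2)] $p(R,S\cup T)\leq p(R\cup T,S)$, if $R\neq\emptyset$.
\item[(A3)] $p(S,R\cup T)<p(T,R\cup S)$ implies $p(S,R)<p(T,R)$, if $S,T\neq\emptyset$.
\end{itemize}
The number $p(R,S)$ will become $d(R,S+e)$ for a terminal $e$. By (A1) and (A2), an attachment is
nondecreasing in both arguments.

The first lemma shows that one monotone Boolean function may be chosen freely for each $R$. Identify
$N$ with $\{1,\dots,|N|\}$ and put $w(R)=\sum_{i\in R}2^{i-1}$.

\begin{lemma}\label{lem:bits}
Let $b(R,S)\in\{0,1\}$ be nondecreasing in $S$ for every nonempty $R$. Then $p(R,S)=2w(R)+b(R,S)$ is
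an attachment, and its values are smaller than $2^{|N|+1}$.
\end{lemma}
\begin{proof}
The bound and (A1) are clear. If $w(R)<w(R')$, then every value $p(R,\cdot)$ is smaller than every
value $p(R',\cdot)$. This gives (A2) for $T\neq\emptyset$, and for $T=\emptyset$ there is nothing to
prove. In (A3) the sets $S$ and $T$ are different, so $w(S)\neq w(T)$. Hence both inequalities are
equivalent to $w(S)<w(T)$.
\end{proof}

We also need attachments with few values. Fix an integer $k\geq1$. Call $R$ {\em large} if $|R|>k$,
and {\em small} otherwise. Put
$$ p_0(R,S)=\begin{cases}
3 & \text{if $R$ is large,}\\
2 & \text{if $R$ is small and } |R\cup S|\geq4k,\\
1 & \text{otherwise.}
\end{cases} $$
For $Z\subseteq N$ we define a variant $p_Z$ which favours $Z$. It uses the two families
\begin{align*}
\cA&=\left\{U\subseteq N \mid |U|\geq4k \text{ or } |U\cap Z|\geq3k\right\},\\
\cB&=\left\{U\subseteq N \mid |U|\geq4k \text{ and } |U\setminus Z|>k\right\}.
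\end{align*}
Both are closed under taking supersets, we have $\cB\subseteq\cA$, and
\begin{equation}\label{eq:AB}
U\in\cA\setminus\cB \quad\Longrightarrow\quad |U\cap Z|\geq3k.
\end{equation}
Call $R$ {\em foreign} if $R\cap Z=\emptyset$. Then $p_Z(R,S)$ is given by the following table.
\begin{center}
\begin{tabular}{l|c|c}
 & $R$ large & $R$ small\\ \hline
$R$ not foreign & $3$ & $2$ if $R\cup S\in\cA$, otherwise $1$\\
$R$ foreign & $2$ & $2$ if $R\cup S\in\cB$, otherwise $1$
\end{tabular}
\end{center}

\begin{lemma}\label{lem:three}
The maps $p_0$ and $p_Z$ are attachments.
\end{lemma}
\begin{proof}
For $p_0$, (A1) and (A2) are immediate. The premise of (A3) can hold only if $S$ is small and $T$ is
large, and then the conclusion holds too.

For $p=p_Z$, (A1) holds because $\cA$ and $\cB$ are closed under taking supersets. For the other two
conditions let $U=R\cup S\cup T$.

Consider (A2). If $R\cup T$ is large and not foreign, the right side is $3$. If it is large and
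foreign, then $R$ is foreign, so the left side is at most $2$ and the right side is $2$. Now let
$R\cup T$, and hence $R$, be small. The two sides are equal, unless $R$ is foreign and $R\cup T$ is
not. In that case the inequality follows from $\cB\subseteq\cA$.

For (A3) assume $p(S,R\cup T)<p(T,R\cup S)$. Whether a value is $3$ depends on the first argument
only. So if $p(T,R\cup S)=3$, then $p(S,R)<3=p(T,R)$. In the remaining case
$$ p(S,R\cup T)=1 \quad\text{and}\quad p(T,R\cup S)=2. $$
Then $S$ is small, and $p(S,R)=1$ by (A1). We have to show $p(T,R)\geq2$. This is clear if $T$ is
large, so let $T$ be small. The second equation gives $U\in\cA$. The first one then shows that $S$ is
foreign and $U\notin\cB$. By the second equation again, $T$ is not foreign. Since $S\cap Z=\emptyset$,
(\ref{eq:AB}) yields $|(R\cup T)\cap Z|=|U\cap Z|\geq3k$. Thus $R\cup T\in\cA$ and $p(T,R)=2$.
\end{proof}

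\section{Gluing and Attachments}

Let $p_s$ and $p_t$ be attachments on $N$ with values smaller than an integer $M$. Their {\em gluing}
is the following symmetric set function $d$ on $V$. If $S$ or $T$ is empty, then $d(S,T)=0$. For
nonempty sets we distinguish three cases.
\begin{itemize}
\item If $S\cup T$ contains no terminal, then $d(S,T)=0$.
\item If $S\cup T$ contains exactly one terminal $e$, say $e\in T$, then
$d(S,T)=p_e(S,T\setminus\{e\})$.
\item If $S\cup T$ contains both terminals, then $d(S,T)=M+1$ in case $S\cup T=V$ and each of $S,T$
contains one terminal. Otherwise $d(S,T)=M$.
\end{itemize}
So every set separating $s$ and $t$ has value $M+1$.

For $X\subseteq N$ we always write $Y=N\setminus X$. The gluing {\em lowered at $X$} is obtained by
changing the value on the single unordered pair $\{X+s,Y+t\}$ from $M+1$ to $M$. We call $X$
{\em stable} for $(p_s,p_t)$ if
\begin{align*}
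p_s(R,X\setminus R)&>p_t(R,Y) \quad\text{for all } \emptyset\neq R\subseteq X,\\
p_t(R,Y\setminus R)&>p_s(R,X) \quad\text{for all } \emptyset\neq R\subseteq Y.
\end{align*}
In words, every part of $X$ or $Y$ is attached more strongly to its own side than to the other one.
Consistency forces such inequalities at a unique minimizer, an observation which also underlies
\cite[Lemma 9 of the arXiv version]{GS13}. For a gluing, it forces nothing else.

\begin{lemma}\label{lem:glue}
The gluing of two attachments is monotone and consistent. If $X$ is stable, the same holds for the
gluing lowered at $X$.
\end{lemma}
\begin{proof}
Let $d$ be either of the two functions. On pairs of nonempty sets with zero, one and two terminals,
its values lie in $\{0\}$, $\{1,\dots,M-1\}$ and $\{M,M+1\}$, respectively. Attachments are
nondecreasing in both arguments, and $M+1$ occurs only on pairs which cannot be enlarged. Hence $d$ is
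monotone.

Now let $R,S,T$ be pairwise disjoint with
\begin{equation}\label{eq:prem}
d(S,R\cup T)<d(T,R\cup S).
\end{equation}
We have to show $d(S,R)<d(T,R)$. By (\ref{eq:prem}), neither $R$ nor $T$ is empty. If $S$ is empty,
then (\ref{eq:prem}) says $0<d(T,R)$, which is the claim. So let all three sets be nonempty. Their
union contains a terminal, since otherwise both sides of (\ref{eq:prem}) vanish.

Suppose that it contains exactly one terminal $e$. If $e\in R$, the claim is (A3). If $e\in T$, then
$d(S,R)=0<d(T,R)$. If $e\in S$, then (\ref{eq:prem}) reads $p_e(R\cup T,S')<p_e(T,R\cup S')$ with
$S'=S\setminus\{e\}$, which contradicts (A2).

Suppose that it contains both terminals. Then the left side of (\ref{eq:prem}) is $M$ and the right
side is $M+1$. Hence $R\cup S\cup T=V$, and $T$ contains exactly one terminal. If the other one lies
in $R$, then $d(S,R)<M=d(T,R)$. If it lies in $S$, then $\{S,R\cup T\}$ is a bipartition of value $M$
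with one terminal on each side. So $d$ is the lowered function, and this bipartition is $\{X+s,Y+t\}$.
For $S=X+s$ we have $R\subseteq Y$ and $T=(Y\setminus R)+t$, and stability gives
$$ d(S,R)=p_s(R,X)<p_t(R,Y\setminus R)=d(T,R). $$
For $S=Y+t$ the other stability condition applies in the same way.
\end{proof}

To change the size of the ground set, we replace elements by several copies.

\begin{lemma}\label{lem:copy}
Let $d$ be a monotone and consistent symmetric set function on $V$ with values at most $H$, and let
$\pi\colon V'\to V$ be surjective. Then
$$ d'(S,T)=\begin{cases} H & \text{if } \pi(S)\cap\pi(T)\neq\emptyset,\\
d(\pi(S),\pi(T)) & \text{otherwise}\end{cases} $$
is monotone and consistent on $V'$. A preimage $\pi^{-1}(S)$ has the same value as $S$, and every
other subset of $V'$ has value $H$.
\end{lemma}
\begin{proof}
Monotonicity and the statement on the values are clear. Let $d'(S,R)\geq d'(T,R)$. If
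$d'(S,R\cup T)=H$, there is nothing to prove. Otherwise
$$ d'(T,R)\leq d'(S,R)\leq d'(S,R\cup T)<H. $$
So $\pi(R)$, $\pi(S)$ and $\pi(T)$ are pairwise disjoint, and the consistency of $d$ applies.
\end{proof}

A call of the oracle for $d'$ can be answered with at most one call of the oracle for $d$.

\section{Hiding Minimum Separations}

In the lower bounds, an algorithm may be randomized and adaptive, and may err with probability $1/3$
on each input. We count only its oracle calls in the worst case. The oracle returns the exact value
$d(S,T)$. Hence the bounds also hold for the lax oracle of \cite{Bri06}, which returns
$\min\{\tau,d(S,T)\}$. We state them for computing or testing the optimal value. An algorithm which
returns an optimal set gives this value with one more call.

\begin{lemma}\label{lem:hide}
Let $d_0$ be a fixed symmetric set function, and let $d_X$ depend on a random set $X$. Assume that
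\begin{equation*}
\tag{$\ast$} \Pr\left[d_X(S,T)\neq d_0(S,T)\right]\leq\delta \quad\text{for all disjoint } S,T.
\end{equation*}
Then an algorithm which accepts $d_0$ and rejects every $d_X$ needs at least $1/(3\delta)$ calls.
\end{lemma}
\begin{proof}
Suppose it makes at most $q$ calls, and fix its random choices. Its run on $d_X$ equals its run on
$d_0$, unless the two functions differ on one of the pairs asked in the latter run. This has
probability at most $q\delta$. Averaging over the random choices gives $2/3-1/3\leq q\delta$.
\end{proof}

\subsection{Functions with Six Values}

Let $N$ consist of $3k$ disjoint pairs. The random set $X$ takes one element of each pair, uniformly
and independently. Thus $|X|=|Y|=3k$, and $Y$ has the same distribution as $X$. With $M=4$, let
\begin{itemize}
\item $d_0$ be the gluing of $p_s=p_0$ and $p_t=p_0$, and
\item $d_X$ be the gluing of $p_s=p_X$ and $p_t=p_Y$, lowered at $X$.
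\end{itemize}
All values lie in $\{0,\dots,5\}$, and $\lambda_{(V,d_0)}(s,t)=5$, while $\lambda_{(V,d_X)}(s,t)=4$.

We first check that $X$ is stable for $(p_X,p_Y)$. Let $\emptyset\neq R\subseteq X$. This set is
foreign for $Y$, but not for $X$. If it is large, then $p_X(R,X\setminus R)=3$ and $p_Y(R,Y)=2$. If it
is small, then $p_X(R,X\setminus R)=2$ because $|X|=3k$, and $p_Y(R,Y)=1$ because
$|(R\cup Y)\setminus Y|\leq k$. The condition for $R\subseteq Y$ is symmetric. By lemmas
\ref{lem:three} and \ref{lem:glue}, $d_0$ and $d_X$ are monotone and consistent.

Next we prove ($\ast$) for $\delta=e^{-k/2}$. A fixed pair with both terminals is the lowered one with
probability at most $2^{-3k}\leq\delta$. It remains to bound the probability of
$p_Z(R,S)\neq p_0(R,S)$ for fixed $R,S$, where $Z$ is $X$ or $Y$.

If $R$ is large, the values differ only if $R\cap Z=\emptyset$. This has probability at most
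$2^{-|R|}\leq\delta$.

If $R$ is small, put $U=R\cup S$. In case $|U|\geq4k$, the values differ only if
$|U\setminus Z|\leq k$, and we fix a set $W\subseteq U$ with $|W|=4k$. In case $|U|<4k$, they differ
only if $|U\cap Z|\geq3k$, and we fix a set $W$ with $U\subseteq W\subseteq N$ and $|W|=4k$. In both
cases a difference implies $|W\cap Z|\geq3k$. Now $|W\cap Z|$ has mean $2k$. It is a sum of at most
$4k$ independent variables with values in $\{0,1\}$, one for each pair meeting $W$. Hoeffding's
inequality \cite{Hoe63} gives
$$ \Pr\left[|W\cap Z|\geq3k\right]\leq e^{-2k^2/(4k)}=\delta. $$
So by lemma \ref{lem:hide}, at least $\frac13e^{k/2}$ calls are needed to tell $d_0$ from the $d_X$.

We extend this to a range of problems between the local and the global one. Say that $S$ {\em splits}
$K$ if both $K\cap S$ and $K\setminus S$ are nonempty. Let $V'$ be any finite set, let $K\subseteq V'$
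have at least two elements, and put $r=|V'\setminus K|$.

For $r\geq6$ take $k=\lfloor r/6\rfloor$, and let $\pi$ map $K$ onto $\{s,t\}$ and $V'\setminus K$
onto $N$. Apply lemma \ref{lem:copy} with $H=5$. A preimage $\pi^{-1}(S)$ splits $K$ exactly if $S$
contains one terminal and not the other. So the smallest value of a set splitting $K$ is $5$ for
$d_0'$ and $4$ for $d_X'$, and the lower bound carries over.

For an upper bound, fix $u\in K$. For every $v\in K\setminus\{u\}$ and every
$Z\subseteq V'\setminus K$, contract $Z$ into $u$ and the rest of $V'\setminus K$ into $v$. The
induced function on $K$ is monotone and consistent, and Rizzi's algorithm \cite{Riz00} finds a minimum
bipartition of it with $O(|K|^3)$ calls. Every set found in this way splits $K$. By symmetry, some
optimal set $S$ contains $u$, and it survives the contraction with $v\in K\setminus S$ and
$Z=S\setminus K$. Hence the best set found is optimal. We have proved the following.

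\begin{theorem}\label{thm:six}
Let $V$ have $n$ elements, let $K\subseteq V$ with $|K|\geq2$, and put $r=|V\setminus K|$. Let $d$ be
a monotone and consistent symmetric set function on $V$, given by an oracle.
\begin{enumerate}
\item A set of smallest value among those splitting $K$ can be found with $O(2^rn^4)$ calls.
\item If $r\geq6$, deciding whether this value is at least $5$ requires
$\frac13e^{\lfloor r/6\rfloor/2}$ calls, even if $d$ takes its values in $\{0,\dots,5\}$.
\end{enumerate}
In particular, deciding whether $\lambda_{(V,d)}(s,t)\geq5$ requires $2^{\Omega(n)}$ calls.
\end{theorem}

\begin{corollary}\label{cor:tasks}
For every $k\geq1$, each of the following tasks requires $\frac13e^{k/2}$ calls for monotone and
consistent symmetric set functions on at most $12k+2$ elements.
\begin{enumerate}
\item Deciding whether a given pair is good.
\item Deciding whether some minimum bipartition separates a given pair.
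\item Approximating $\lambda_{(V,d)}(s,t)$ within any given factor $\rho\geq1$.
\item Computing the smallest value of a set of odd cardinality.
\end{enumerate}
\end{corollary}
\begin{proof}
Each task tells $d_0$ from the $d_X$. The set $\{t\}$ has value $5$ for all these functions, so
$(s,t)$ is good only for $d_0$. Their minimum bipartitions have value $4$, so one of them separates
$s$ and $t$ only for the $d_X$. For the third task replace the value $5$ by $4\rho^2+1$. This keeps
the order of the values, and hence monotonicity and consistency. For the last task use lemma
\ref{lem:copy} with $H=5$, two copies of each element of $N$ and one copy of each terminal. A preimage
is then odd exactly if it contains one terminal and not the other.
\end{proof}

\subsection{Arbitrary Families of Separating Sets}

Now let any family $\cF$ of subsets of $N$ be fixed and known to the algorithm. {\em Minimizing over
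$\cF$} means computing the smallest value of a set $X+s$ with $X\in\cF$. Clearly $|\cF|$ calls
suffice. For a lower bound we let the family itself define the attachments.

Write $Z_s=X$ and $Z_t=Y$. Let $X$ be uniformly distributed on a nonempty family $\cG$. For a terminal
$e$ and disjoint $R,S\subseteq N$ put
$$ \alpha_e(R,S)=\Pr\left[S\subseteq Z_e \text{ and } R\cap Z_e=\emptyset\right]. $$
We call $\cG$ {\em $\delta$-thin} if $|\cG|\geq1/\delta$ and
$$ \min\left\{\alpha_s(R,S),\alpha_t(R,T)\right\}\leq\delta $$
whenever $N$ is the disjoint union of $R$, $S$ and $T$, with $R\neq\emptyset$.

\begin{lemma}\label{lem:thin}
If $\cF$ has a $\delta$-thin subfamily $\cG$, then minimizing a monotone and consistent symmetric set
function over $\cF$ requires $1/(3\delta)$ calls.
\end{lemma}
\begin{proof}
Let $b_e(R,S)=1$ if $\alpha_e(R,S)\leq\delta$, and $b_e(R,S)=0$ otherwise. This is nondecreasing in
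$S$. For $X\in\cG$ define
$$ b^X_e(R,S)=\begin{cases}
0 & \text{if } S\subseteq Z_e \text{ and } R\cap Z_e=\emptyset,\\
1 & \text{if } R\subseteq Z_e\subseteq R\cup S,\\
b_e(R,S) & \text{otherwise.}
\end{cases} $$
For a fixed nonempty $R$, at most one of the first two cases can occur. The first is preserved when
$S$ shrinks, and the second when $S$ grows. So $b_e^X$ is nondecreasing in $S$ as well.

Lemma \ref{lem:bits} turns these maps into attachments. With $M=2^{|N|+1}$, let $d_0$ be the gluing
obtained from $b_s,b_t$. Let $d_X$ be the gluing obtained from $b_s^X,b_t^X$, lowered at $X$. For
$\emptyset\neq R\subseteq X$ we have $b_s^X(R,X\setminus R)=1$ and $b_t^X(R,Y)=0$, and symmetrically
for $R\subseteq Y$. Thus $X$ is stable, and lemma \ref{lem:glue} applies to both functions. The
minimum over $\cF$ is $M+1$ for $d_0$ and $M$ for $d_X$.

It remains to prove ($\ast$). A fixed pair is the lowered one with probability at most
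$1/|\cG|\leq\delta$. Now fix $e$, $R$ and $S$. Let $e'$ be the other terminal and
$T=N\setminus(R\cup S)$. If $b_e(R,S)=1$, then $b^X_e(R,S)$ differs from it only in the first case,
which has probability $\alpha_e(R,S)\leq\delta$. If $b_e(R,S)=0$, it differs only in the second case.
That case says $T\subseteq Z_{e'}$ and $R\cap Z_{e'}=\emptyset$, so it has probability
$\alpha_{e'}(R,T)$. Since $\alpha_e(R,S)>\delta$, thinness gives $\alpha_{e'}(R,T)\leq\delta$.
Lemma \ref{lem:hide} completes the proof.
\end{proof}

\begin{lemma}\label{lem:exists}
Every family $\cF$ with $|\cF|\geq2$ has a $\delta$-thin subfamily for $\delta=|\cF|^{-1/\log_2n}$.
\end{lemma}
\begin{proof}
Put $L=\log_2n$. Call an element {\em free} in a family if it belongs to some, but not all, of its
members. We construct families $\cF=\cF_0\supseteq\cF_1\supseteq\dots$, where $\cF_j$ has $f_j$ free
elements, such that
$$ |\cF_j|\geq\delta^{j-L},\qquad f_j+1\leq n/2^j,\qquad j\leq L-1. $$
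This holds for $j=0$. If it holds for $j$, then $|\cF_j|\geq1/\delta$. Assume that $\cF_j$ is not
$\delta$-thin. Then $N$ is a disjoint union of sets $R\neq\emptyset$, $S$ and $T$, such that both
$$ \{X\in\cF_j\mid S\subseteq X\subseteq S\cup T\} \quad\text{and}\quad
\{X\in\cF_j\mid R\subseteq X\subseteq R\cup S\} $$
have more than $\delta|\cF_j|\geq1$ members.

The free elements of the first family lie in $T$, and those of the second lie in $S$. All of them are
free in $\cF_j$, and so are the elements of $R$. Hence one of the two families has at most
$(f_j-1)/2$ free elements. We take it as $\cF_{j+1}$, which gives the first two inequalities for
$j+1$. Since it has at least two members, $2\leq f_{j+1}+1\leq n/2^{j+1}$, which gives the third one.

As $j$ is bounded, the construction stops at a $\delta$-thin family.
\end{proof}

For the family of all subsets of $N$, a direct choice is better. Let $|N|=2m$, and let $\cG$ consist
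of all sets of size $m$. If $N$ is the disjoint union of $R$, $S$ and $T$, then
$$ \alpha_s(R,S)=\binom{|T|}{m-|S|}\Big/\binom{2m}{m} \quad\text{and}\quad
\alpha_t(R,T)=\binom{|S|}{m-|T|}\Big/\binom{2m}{m}. $$
One of the two numerators has the form $\binom ij$ with $i+j\leq m$. For the golden ratio $\varphi$,
the binomial theorem gives $\binom ij\varphi^{-j}\leq(1+1/\varphi)^i=\varphi^i$. So this numerator is
at most $\varphi^m$, and $\cG$ is $\delta$-thin with
$$ \frac1\delta=\binom{2m}{m}\varphi^{-m}\geq\frac{(4/\varphi)^m}{2m+1}. $$
Here $4/\varphi>1.57^2$. Odd sizes of $N$ are reached by copying one element with lemma
\ref{lem:copy}. Together with lemmas \ref{lem:thin} and \ref{lem:exists}, this proves our second
theorem.

\begin{theorem}\label{thm:family}
Let $d$ be a monotone and consistent symmetric set function on $n$ elements, given by an oracle.
\begin{enumerate}
\item Computing $\lambda_{(V,d)}(s,t)$ requires $\Omega(1.57^n)$ calls.
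\item For every family $\cF$ of at least two sets separating $s$ and $t$, computing the smallest value
of a member of $\cF$ requires $\frac13|\cF|^{1/\log_2n}$ calls.
\end{enumerate}
In particular, $2^{(\log n)^{O(1)}}$ calls suffice for $\cF$ if and only if
$|\cF|\leq2^{(\log n)^{O(1)}}$.
\end{theorem}

\subsection{Explicitly Given Functions}

Finally we replace the oracle by a Boolean circuit which computes $d(S,T)$ in binary. We use two known
results.
\begin{itemize}
\item If a polynomial algorithm tells unsatisfiable formulas from formulas with exactly one satisfying
assignment, then $\mathrm{NP}=\mathrm{RP}$ (Valiant and Vazirani \cite{VV86}).
\item In time polynomial in $q$, one can construct a set $N$ and a linear map
$C\colon\mathbb{F}_2^q\to\mathbb{F}_2^N$, such that for every $a\neq0$ the weight of $C(a)$ lies
between $0.49|N|$ and $0.51|N|$. This is a small-bias sample space of Naor and Naor \cite{NN93}.
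\end{itemize}

Let $\psi$ be a formula in $q$ variables with at most one satisfying assignment. We may assume that
the assignment $0$ does not satisfy it. For an assignment $a$, let $Z_s(a)$ be the support of $C(a)$,
and let $Z_t(a)$ be its complement in $N$. For a terminal $e$, put $b_e(R,S)=1$ if
$|R\cup S|\geq0.3|N|$ and no satisfying assignment $a$ has
\begin{equation}\label{eq:lin}
S\subseteq Z_e(a) \quad\text{and}\quad R\cap Z_e(a)=\emptyset.
\end{equation}
Otherwise put $b_e(R,S)=0$. This is nondecreasing in $S$. Let $d$ be the gluing, with $M=2^{|N|+1}$, of
the attachments given by lemma \ref{lem:bits}. If $\psi$ has a satisfying assignment $a$, we lower it
at $X=Z_s(a)$.

This set $X$ is stable. Indeed, for $\emptyset\neq R\subseteq X$ we have $b_t(R,Y)=0$. We also have
$b_s(R,X\setminus R)=1$, because $|X|\geq0.3|N|$ and the only satisfying assignment violates
(\ref{eq:lin}). The condition for $R\subseteq Y$ is symmetric. So $d$ is monotone and consistent in
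either case. Moreover, $\lambda_{(V,d)}(s,t)$ is $M$ if $\psi$ is satisfiable, and $M+1$ otherwise.

It remains to evaluate $d$ in polynomial time without knowing the satisfying assignment. Condition
(\ref{eq:lin}) prescribes $C(a)$ on $R\cup S$, so it is a system of linear equations in $a$. We claim
that it has at most two solutions if $|R\cup S|\geq0.3|N|$. Otherwise there are distinct nonzero
$a',a''$ such that $C(a')$ and $C(a'')$ vanish on $R\cup S$. The union of their supports has size
equal to half the sum of the weights of $C(a')$, $C(a'')$ and $C(a'+a'')$. This is at least
$0.735|N|$, a contradiction.

Hence we can list the solutions by Gaussian elimination and test each of them in $\psi$. Since $C$ is
injective, the same method decides whether a given pair is the lowered one. So a circuit for $d$ can
be built from $\psi$ in polynomial time, and we obtain the following.

\begin{theorem}\label{thm:circuit}
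Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial algorithm computes $\lambda_{(V,d)}(s,t)$ for all
monotone and consistent symmetric set functions $d$ given by Boolean circuits.
\end{theorem}

\section{Conclusion}

For monotone and consistent symmetric set functions, a minimum bipartition can be found with cubically
many calls, while a minimum separation of two given elements needs exponentially many. This sets
limits to what can be built on the algorithms of \cite{Riz00,Bri06,GS13}:
\begin{itemize}
\item A good pair can be found with $O(n^2)$ calls, but a given pair cannot be tested with
subexponentially many. Likewise, the lax-back orders of \cite{Bri06} recognize some pairs with
$\lambda_{(V,d)}(u,v)\geq\tau$, but no efficient method recognizes all of them, already for $\tau=5$.
\item All inclusionwise minimal optimal sets can be listed with $O(n^3)$ calls \cite{GS13}. For
symmetric submodular functions, Xu \cite{Xu26} represents all minimum bipartitions within the same
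bound. By corollary \ref{cor:tasks}, computing any such representation for Rizzi's functions needs
exponentially many calls.
\item A faster global algorithm for this class cannot use a general solver for local problems, as
\cite{CQ21,MN21} do in the submodular case.
\end{itemize}

Two questions remain open. We have not decided whether a minimum bipartition can be found with
$o(n^3)$ calls in full generality. And our functions make essential use of ties, whereas those of
example \ref{exp:submod} also satisfy the converse of the implication defining consistency. We do not
know whether the local problem stays hard if this converse is required.

\begin{thebibliography}{FMV11}

\bibitem[Bri06]{Bri06}
M.~Brinkmeier. Minimizing symmetric set functions faster. arXiv:cs/0603108, 2006.

\bibitem[CQ21]{CQ21}
C.~Chekuri and K.~Quanrud. Isolating cuts, (bi-)submodularity, and faster algorithms for connectivity.
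In {\em Proc.\ ICALP}, 2021.

\bibitem[EN26]{EN26}
A.~Ene and H.~L. Nguyen. A faster strongly polynomial time algorithm for submodular function
minimization. arXiv:2610.25403, 2026.

\bibitem[FMV11]{FMV11}
U.~Feige, V.~S. Mirrokni, and J.~Vondr\'ak. Maximizing non-monotone submodular functions.
{\em SIAM J. Comput.}, 40(4):1133--1153, 2011.

\bibitem[GLS88]{GLS88}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. {\em Geometric Algorithms and Combinatorial
Optimization}. Springer, 1988.

\bibitem[GR95]{GR95}
M.~X. Goemans and V.~S. Ramakrishnan. Minimizing submodular functions over families of sets.
{\em Combinatorica}, 15(4):499--513, 1995.

\bibitem[GS13]{GS13}
M.~X. Goemans and J.~A. Soto. Algorithms for symmetric submodular function minimization under
hereditary constraints and generalizations. {\em SIAM J. Discrete Math.}, 27(2):1123--1145, 2013.
See also arXiv:1007.2140.

\bibitem[Hoe63]{Hoe63}
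W.~Hoeffding. Probability inequalities for sums of bounded random variables.
{\em J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem[IM14]{IM14}
T.~Ishii and K.~Makino. Posimodular function optimization. arXiv:1410.6030, 2014.

\bibitem[MN21]{MN21}
S.~Mukhopadhyay and D.~Nanongkai. A note on isolating cut lemma for submodular function minimization.
arXiv:2103.15724, 2021.

\bibitem[NI92]{NI92}
H.~Nagamochi and T.~Ibaraki. Computing edge-connectivity in multigraphs and capacitated graphs.
{\em SIAM J. Discrete Math.}, 5(1):54--66, 1992.

\bibitem[NN93]{NN93}
J.~Naor and M.~Naor. Small-bias probability spaces: efficient constructions and applications.
{\em SIAM J. Comput.}, 22(4):838--856, 1993.

\bibitem[Que98]{Que98}
M.~Queyranne. Minimizing symmetric submodular functions. {\em Math. Programming}, 82:3--12, 1998.

\bibitem[Riz00]{Riz00}
R.~Rizzi. On minimizing symmetric set functions. {\em Combinatorica}, 20(3):445--450, 2000.

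\bibitem[SF11]{SF11}
Z.~Svitkina and L.~Fleischer. Submodular approximation: sampling-based algorithms and lower bounds.
{\em SIAM J. Comput.}, 40(6):1715--1737, 2011.

\bibitem[VV86]{VV86}
L.~G. Valiant and V.~V. Vazirani. NP is as easy as detecting unique solutions.
{\em Theoret. Comput. Sci.}, 47:85--93, 1986.

\bibitem[Xu26]{Xu26}
C.~Xu. All minimum cuts of symmetric submodular functions. arXiv:2611.08253, 2026.

\end{thebibliography}

\end{document}
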